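# Neural Network Verification without Cut Generation: Near-Linear Formulations for Piecewise Linear Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Cayley polytope of a neuron with $n$ box-constrained inputs and a piecewise linear activation with $k$ pieces. Anh-Nguyen and Huchette handle its exponentially many inequalities with a separation routine that takes $O(n\log n+k)$ time per call for staircase activations. The standard way to avoid separation is an extended formulation of size $\Theta(nk)$. We show that, for every piecewise linear activation and weights of fixed precision, the whole polytope has an extended formulation of size $O(n\log k+k)$. For $B$-bit weights the size is $O(B(n+k)\log k)$. For arbitrary real weights, we separate in $O(n\log k+k)$ time once the slopes are sorted. Both bounds of order $n\log k+k$ are optimal. Precision cannot be ignored: for $k\le n$, some neurons require $\Omega(k\min\{B,n\})$ inequalities.

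## 1. Introduction

Verifying a trained neural network means proving that no small change of an input produces an unwanted output. Verifiers based on linear programming (LP) or mixed-integer programming (MIP) model the network one neuron at a time. With one binary variable for each piece of the activation, the tightest model of a neuron is the convex hull of its Cayley embedding. This polytope can have exponentially many facets, and there are two established ways to optimize over it.

The first is the multiple choice formulation, derived from Balas (1998). It copies the $n$ inputs once for each of the $k$ pieces, so its size is $\Theta(nk)$. The second is cut generation. Anderson et al. (2020) gave a linear-time separation routine for the ReLU. Anh-Nguyen and Huchette (2022) obtained $O(n\log n+\max\{k,n\})$ time for *staircase* activations, whose slopes lie in a set $\{0,s\}$. For other piecewise linear activations they proposed a decomposition into staircases, which in general gives only a relaxation (Example 1).

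Convex hulls without binary variables are known for the ReLU (Tjandraatmadja et al. 2020) and for convex or S-shaped activations (Carrasco and Muñoz 2024). Binarized neurons are treated by Han and Gómez (2021) and Kim and Luedtke (2025). Goemans (2015) used sorting networks to obtain an optimal extended formulation of the permutahedron, and Kim et al. (2022) convexified general permutation-invariant sets. Conforti et al. (2020) showed that a polynomial-size formulation for the hull of two polytopes may need linearly many extra variables. We know of no earlier formulation of size $o(nk)$ for the Cayley polytope of a general neuron with integer weights.

This paper makes three contributions.

1. *The entire polytope in near-linear size.* For every piecewise linear activation, continuous or not, and $B$-bit weights, we give an exact extended formulation of size
$$O\Big((n+k)\log k\,\Big(1+\frac{B}{\log(2+n/k)}\Big)\Big).$$
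For fixed $B$ we obtain size $O(n\log k+k)$ (Theorem 2). The whole description then fits within the time bound for a single separation call of Anh-Nguyen and Huchette.
2. *Faster separation for arbitrary real weights.* We separate exactly in $O(n\log k+k)$ time for every piecewise linear activation, once its slopes are sorted (Theorem 3).
3. *Lower bounds.* Both the size and the separation time must be $\Omega(n\log k+k)$, even for unit weights and piecewise constant activations (Theorem 4). For $k\le n$ and $B$-bit weights, $\Omega(k\min\{B,n\})$ inequalities can be necessary (Theorem 5). Thus the multiple choice formulation is optimal when precision is unrestricted.

Section 2 fixes the model. Section 3 develops the polyhedral tools, including the main new one, a folded system that enforces $N^2$ inequalities in size $O(N\log N)$. Sections 4, 5 and 6 prove the three contributions in turn.

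## 2. Problem Formulation

Consider a neuron $g(x)=f(w\cdot x+b)$ on a box $l\le x\le u$. After reflecting and rescaling coordinates and shifting the argument of $f$, we may assume that the box is $D=[0,1]^n$, that $b=0$, and that $w\ge0$. The new weight of input $j$ is $|w_j|(u_j-l_j)$.

Let $W=\sum_jw_j>0$. The activation has breakpoints $0=h_0<\dots<h_k=W$ and equals $a_it+d_i$ on its $i$th piece. We assume $n,k\ge2$. With $D^i=\{x\in D: h_{i-1}\le w\cdot x\le h_i\}$, the *Cayley polytope* is
$$C(g)=\operatorname{conv}\bigcup_{i=1}^k\{(x,\;a_iw\cdot x+d_i,\;e^i):x\in D^i\}.$$
Its coordinates are $(x,y,z)$, where $z$ lies in the unit simplex $\Delta^k$. Requiring $z$ to be binary models the closure of the graph of $g$.

**Definition 1.** An *extended formulation* of $C(g)$ is a linear system whose solution set projects exactly onto $C(g)$. Its *size* is the total number of variables, constraints and nonzero coefficients.

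Such a system gives the same LP bound as adding every cut for $C(g)$, also after branching on $z$. We do not require integrality of the vertices in the lifted space.

**Definition 2.** The neuron has *$B$-bit weights* if the normalized vector $w$ is a positive multiple of a vector in $\{0,\dots,2^B-1\}^n$.

For example, integer weights of $B_1$ bits and integer side lengths of $B_2$ bits give $B\le B_1+B_2$. The breakpoints, slopes and intercepts are always arbitrary reals.

We write $[n]=\{1,\dots,n\}$, $v(I)=\sum_{j\in I}v_j$ and $t^+=\max\{t,0\}$. Logarithms have base two. Since $n\log(k/n)\le k$,
$$n\log k+k=\Theta(n\log\min\{n,k\}+k).$$
Running times refer to a random access machine with exact real arithmetic.

## 3. Polyhedral Results

We first replace the $nk$ input copies by $k$ variables subject to concave upper bounds. We then develop two devices for expressing these bounds linearly.

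### 3.1. Tail Inequalities

For $t,z\in\mathbb R^k$ and $0\le i\le k$, put
$$T_i=\sum_{l>i}t_l,\qquad Z_i=\sum_{l>i}z_l,\qquad \Phi_x(Z)=\sum_{j=1}^nw_j\min\{x_j,Z\}.$$
The following description is an application of the feasibility criterion of Gale (1957).

**Proposition 1.** *A point $(x,y,z)\in D\times\mathbb R\times\Delta^k$ lies in $C(g)$ if and only if some $t\in\mathbb R^k$ satisfies*
$$h_{i-1}z_i\le t_i\le h_iz_i\quad(i\in[k]),\qquad y=\sum_i(a_it_i+d_iz_i),\tag{1}$$
$$T_0=w\cdot x,\qquad T_i\le\Phi_x(Z_i)\quad(0\le i\le k).\tag{2}$$

*Proof.* Membership means that $x=\sum_ix^i$, where $0\le x^i\le z_i\mathbf 1$ and the numbers $t_i=w\cdot x^i$ satisfy (1). Then $\sum_{l>i}x^l_j\le\min\{x_j,Z_i\}$, which gives (2).

Conversely, let $t$ satisfy (1) and (2). Let $\Psi$ be the piecewise linear interpolant of the points $(Z_i,T_i)$. It is well defined because $z_i=0$ forces $t_i=0$. Since $\Phi_x$ is concave, $\Psi\le\Phi_x$. By (1), the ratios $t_i/z_i$ with $z_i>0$ are nondecreasing in $i$. The greedy rule for the continuous knapsack problem therefore gives
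$$t(K)\le\Psi(z(K))\le\Phi_x(z(K))\qquad\text{for all }K\subseteq[k].$$

Form a network with capacity $w_jx_j$ from the source to input $j$, capacity $w_jz_i$ from input $j$ to piece $i$, and capacity $t_i$ from piece $i$ to the sink. If $K$ is the set of pieces on the sink side of a cut, the cut has capacity at least $\Phi_x(z(K))+t([k]\setminus K)\ge T_0$. Hence some flow saturates all source and sink arcs. Let $x^i_j$ be the flow from $j$ to $i$ divided by $w_j$, or $x_jz_i$ if $w_j=0$. These vectors give the required decomposition. ∎

For $I\subseteq[n]$, define the linear function
$$L_{i,I}(x,z)=w(I)Z_i+\sum_{j\notin I}w_jx_j.$$
We have $\Phi_x(Z_i)\le L_{i,I}(x,z)$, with equality for $I=\{j:x_j>Z_i\}$. Consequently the following inequalities are valid for $C(g)$:
$$\sum_{l>i}h_{l-1}z_l\le L_{i,I}(x,z),\qquad w\cdot x-\sum_{l\le i}h_lz_l\le L_{i,I}(x,z).\tag{3}$$

### 3.2. Sorting Networks

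The next lemma restates the relaxed sorting network of Goemans (2015) in the form we need.

**Lemma 1.** *There is a linear system of size $O(\nu\log 2\nu)$ in $v\in[0,1]^\nu$, $\rho=(\rho_0,\dots,\rho_\nu)$ and auxiliary variables such that every $v$ extends to a solution. In every solution, $\rho$ is a probability vector, $\sum_pp\rho_p=\sum_jv_j$, and for all real $Z$,*
$$\min_{p_0\in\{0,\dots,\nu\}}\Big\{p_0Z+\sum_p(p-p_0)^+\rho_p\Big\}\le\sum_j\min\{v_j,Z\}.\tag{4}$$

*Proof.* Feed $v$ into a sorting network with $O(\nu\log2\nu)$ comparators, which exists by Ajtai et al. (1983). For a comparator with inputs $\alpha,\beta$, larger output $\alpha'$ and smaller output $\beta'$, impose
$$\alpha'\ge\alpha,\qquad\alpha'\ge\beta,\qquad\alpha'+\beta'=\alpha+\beta.$$
Call the output variables $\xi_1,\dots,\xi_\nu$, starting with the wire for the maximum. Set $\xi_0=1$ and $\xi_{\nu+1}=0$, and impose $\rho_p=\xi_p-\xi_{p+1}\ge0$. Sorting $v$ gives a solution.

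Every solution satisfies $\sum_p(p-p_0)^+\rho_p=\sum_{p>p_0}\xi_p$ and $\sum_{p\ge1}\xi_p=\sum_jv_j$. Place tokens on the inputs in $I=\{j:v_j>Z\}$ and sort the tokens through the network. The sum of the variables carrying tokens never decreases, so $\xi_1+\dots+\xi_{|I|}\ge v(I)$. Thus $\sum_{p>|I|}\xi_p\le\sum_{j\notin I}v_j$, and $p_0=|I|$ proves (4). ∎

### 3.3. The Folded System

Used directly, (4) needs an inequality for every pair consisting of an integer $p_0$ and a piece. All of these inequalities hold for a joint distribution of a count $p$ and a piece $q$, but storing that distribution also takes quadratic size. We instead cut the plane into squares at every scale, identify squares along diagonals, and store only marginal data for each square.

An *$s$-tile* is a set $\{\alpha s,\dots,\alpha s+s-1\}\times\{\beta s,\dots,\beta s+s-1\}$, indexed by $(\alpha,\beta)\in\mathbb Z^2$. We identify it with $\{0,\dots,s-1\}^2$ by translation.

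**Definition 3.** An *$s$-table* is a triple $\tau=(\rho,\zeta,\theta)$ of nonnegative vectors indexed by $0,\dots,s-1$ such that
$$\theta\le(s-1)\zeta,\qquad\sum_p\rho_p=\sum_q\zeta_q,\qquad\sum_pp\rho_p=\sum_q\theta_q.\tag{5}$$

A nonnegative measure $\mu$ on a tile has the table
$$\rho_p=\sum_q\mu(p,q),\qquad \zeta_q=\sum_p\mu(p,q),\qquad \theta_q=\sum_pp\,\mu(p,q).$$

Call a function on a tile *tabular* if it has the form $F(p,q)=\phi(p)+\psi(q)+p\chi(q)$, and put
$$\langle\tau,F\rangle=\phi\cdot\rho+\psi\cdot\zeta+\chi\cdot\theta.$$
This does not depend on the representation. Indeed, suppose $F\equiv0$. If $s\ge2$, then $\psi$ and $\chi$ are constant and $\phi(p)=-\psi-p\chi$, so the value is zero by (5). If $s=1$, it is zero because $\rho=\zeta$ and $\theta=0$.

Call $F$ *certified* if it is the sum of a nonnegative function of $p$ and a nonnegative function of the form $\psi(q)+p\chi(q)$. Then $\langle\tau,F\rangle\ge0$ for every table, because for each $q$ either $\zeta_q=\theta_q=0$ or $\theta_q/\zeta_q\in[0,s-1]$.

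Fix integers $p_0,q_0$, and write $\delta=p-p_0$ and $\eta=q-q_0$. The inequality we want to enforce has slack function
$$S(\delta,\eta)=\delta^+-\delta\,\mathbf 1[\eta<0].$$
Its periodic version is
$$K_P(\delta,\eta)=\operatorname{dist}(\delta,P\mathbb Z)\cdot\mathbf 1\big[\lfloor\delta/P\rfloor=\lfloor\eta/P\rfloor\big].$$
The function $K_P$ has period $(P,P)$, and $0\le K_P\le K_{2P}$. The definition also gives
$$\begin{aligned}K_P(\delta,\eta)&=S(\delta,\eta)&&\text{if }|\delta|\le P/2,\ |\eta|<P,\\ K_{2P}(P+\delta,P+\eta)&=P-|\delta|&&\text{if }|\delta|<P,\ |\eta|<P.\end{aligned}\tag{6}$$

For $s$ a power of two, let $\Sigma_s$ be the union of the $s$-tiles that contain a point with $\delta=\eta$. This set has period $(s,s)$ and is contained in $\Sigma_{2s}$. On $\Sigma_s$ we have $|\delta-\eta|<2s$. Define
$$F_s=K_{4s}\cdot\mathbf 1_{\Sigma_s}.$$
Then $F_s$ has period $(4s,4s)$, and $0\le F_s\le F_{2s}$.

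**Lemma 2.** *On every $s$-tile, $F_s$ is tabular and $F_{2s}-F_s$ is certified.*

*Proof.* The indicators of $\Sigma_s$ and $\Sigma_{2s}$ are constant on the tile. We may assume that it lies in $\Sigma_{2s}$, since otherwise both functions vanish. Put $P=4s$.

If $\eta$ takes no value in $P\mathbb Z$ on the tile, then $\lfloor\eta/P\rfloor$ and $\lfloor\eta/(2P)\rfloor$ are constant. Both functions then depend only on $p$, and the claim follows.

Otherwise $\eta=cP$ somewhere on the tile, for an integer $c$. Put $\delta'=\delta-cP$ and $\eta'=\eta-cP$, so that $|\eta'|<s$. Apply the bound on $|\delta-\eta|$ along the line $\eta'=0$. It shows that $|\delta'|<P$ throughout the tile, and that $|\delta'|<P/2$ if the tile lies in $\Sigma_s$. By (6),
$$F_s=S(\delta',\eta')\,\mathbf 1_{\Sigma_s},\qquad F_{2s}=\begin{cases}S(\delta',\eta')&c\text{ even},\\ P-|\delta'|&c\text{ odd}.\end{cases}$$
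In particular, $F_s$ is tabular.

**Case 1:** $\delta'$ never vanishes on the tile. Its sign is then constant, so both functions are affine in $p$ for each fixed $q$. Their difference is nonnegative and hence certified.

**Case 2:** $\delta'$ vanishes somewhere. The tile contains the point $\delta'=\eta'=0$, so it lies in $\Sigma_s$ and $|\delta'|<s$. For even $c$ the difference is zero. For odd $c$ it equals
$$\big(3s-|\delta'|-(\delta')^+\big)+\big(s+\delta'\,\mathbf 1[\eta'<0]\big).$$
Both summands are nonnegative. The first depends only on $p$, and the second is affine in $p$ for each fixed $q$. ∎

**Proposition 2.** *Let $N\ge2$ be a power of two. There is a linear system of size $O(N\log N)$ in an $N$-table $(\rho,\zeta,\theta)$ and auxiliary variables with the following properties.*

1. *The table of every nonnegative measure on $\{0,\dots,N-1\}^2$ extends to a solution.*
2. *Every solution satisfies, for all $p_0,q_0\in\{0,\dots,N-1\}$,*
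$$\sum_{q<q_0}\theta_q\le p_0\sum_{q<q_0}\zeta_q+\sum_p(p-p_0)^+\rho_p.\tag{7}$$

*Proof.* Given four $s$-tables $\tau^{ij}$ with $i,j\in\{0,1\}$, define their *merge* by
$$\rho_{is+p}=\rho^{i0}_p+\rho^{i1}_p,\qquad\zeta_{js+q}=\zeta^{0j}_q+\zeta^{1j}_q,\qquad\theta_{js+q}=\theta^{0j}_q+\theta^{1j}_q+s\zeta^{1j}_q.$$
For a measure on a $2s$-tile, merging the tables of the four quarters gives the table of the whole. For arbitrary tables, substitution shows that pairing the merge with a tabular function gives the sum of the four pairings with its restrictions.

*The system.* For $s=1,2,4,\dots,N$ and $(\alpha,\beta)\in\mathbb Z^2$, introduce an $s$-table $\tau_s(\alpha,\beta)$, with these conventions:

- $\tau_s(\alpha+8,\beta+8)$ and $\tau_s(\alpha,\beta)$ are the same variables;
- $\tau_s(\alpha,\beta)=0$ if $|\alpha-\beta|\ge N/s$;
- $\tau_N(0,0)=(\rho,\zeta,\theta)$, and $\tau_N(\alpha,\alpha)=0$ for $1\le\alpha\le7$.

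For $s<N$ and all $(\alpha,\beta)$, impose
$$\operatorname{merge}\big(\tau_s(2\alpha+i,2\beta+j):i,j\in\{0,1\}\big)=\tau_{2s}(\alpha,\beta)+\tau_{2s}(\alpha+4,\beta+4).\tag{8}$$
Scale $s$ has at most $16N/s$ tables of variables and $O(N/s)$ distinct nontrivial equations (8). Each has size $O(s)$, so the total size is $O(N\log N)$.

*Property 1.* Given $\mu$, let $\mu_s$ be the sum of its translates by all integer multiples of $(8s,8s)$. Let $\tau_s(\alpha,\beta)$ be the table of $\mu_s$ on the $s$-tile $(\alpha,\beta)$. The three conventions hold. Equation (8) holds because $\mu_s$ is the sum of $\mu_{2s}$ and its translate by $(8s,8s)$.

*Property 2.* Fix a solution and $p_0,q_0$. For a function $F$ that is tabular on every $s$-tile, define the finite sum
$$E_s(F)=\sum_{\alpha\in\mathbb Z}\sum_{\beta=0}^{7}\big\langle\tau_s(\alpha,\beta),\,F|_{\text{tile }(\alpha,\beta)}\big\rangle.$$
The function $F_{2s}$ is tabular on every $2s$-tile and has period $(8s,8s)$. In $E_s(F_{2s})$, group the tiles into $2s$-tiles with $0\le\beta\le3$ and apply (8). The restrictions of $F_{2s}$ to the $2s$-tiles $(\alpha,\beta)$ and $(\alpha+4,\beta+4)$ agree, so the result is $E_{2s}(F_{2s})$. Lemma 2 now gives
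$$E_{2s}(F_{2s})=E_s(F_{2s})\ge E_s(F_s).$$
On a $1$-tile every nonnegative function is certified. Hence $E_N(F_N)\ge E_1(F_1)\ge0$.

The $N$-tile $(0,0)$ contains $(p_0,q_0)$, so $F_N=S$ on it by (6). Therefore $\langle\tau_N(0,0),S\rangle\ge0$, which is (7). ∎

## 4. Compact Formulations for Piecewise Linear Activation Functions

The function $\Phi_x$ is linear in $w$. We can therefore split the weights into groups of equal value and give each group its own folded system.

**Theorem 1.** *Suppose that $w=\sum_{r=1}^Rc_r\mathbf 1_{J_r}$, where $c_r>0$ and the sets $J_r\subseteq[n]$ may overlap. For every piecewise linear $f$, the polytope $C(g)$ has an extended formulation of size*
$$O\Big(n+\Big(Rk+\sum_r|J_r|\Big)\log k\Big).$$

*Proof.* Split each $J_r$ into $\lceil|J_r|/k\rceil$ blocks of at most $k$ elements. A block $J$ inherits the coefficient $c_J=c_r$, so $w=\sum_Jc_J\mathbf 1_J$. Let $N$ be the power of two with $k<N\le2k$.

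For each block $J$, include the system of Lemma 1 on $(x_j)_{j\in J}$. Pad its output $\rho^J$ with zeros to length $N$. Include also the system of Proposition 2 on $(\rho^J,\zeta,\theta^J)$, where $\zeta_q=z_{k-q}$ for $q<k$ and $\zeta_q=0$ otherwise. Finally, impose $x\in D$, $z\in\Delta^k$, the constraints (1), and
$$t_i=\sum_Jc_J\theta^J_{k-i}\qquad(i\in[k]).$$
There are at most $R+\sum_r|J_r|/k$ blocks, each of size $O(k\log k)$. This gives the size bound.

Take a generating point of $C(g)$, with $x\in D^i$ and $z=e^i$. For each block, choose $\rho^J$ by Lemma 1 and place this distribution on the line $q=k-i$. The resulting table has $\theta^J_{k-i}=x(J)$, and all other entries of $\theta^J$ vanish. It extends to a solution by Proposition 2, and $t=(w\cdot x)e^i$ satisfies (1). By convexity, the projection contains $C(g)$.

Conversely, take any solution. By (5) and Lemma 1, $\theta^J_q=0$ for $q\ge k$ and $\sum_q\theta^J_q=x(J)$. Hence $T_0=w\cdot x$. Apply (7) with $q_0=k-i$, minimize over $p_0\le|J|$, and use (4). This yields
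$$\sum_{q<k-i}\theta^J_q\le\sum_{j\in J}\min\{x_j,Z_i\}.$$
Multiplying by $c_J$ and summing gives $T_i\le\Phi_x(Z_i)$. By Proposition 1, $(x,y,z)\in C(g)$. ∎

We now choose the groups. The grouping by digits below follows the bucket technique for evaluating monomials (Pippenger 1980).

**Theorem 2.** *Let $f$ be any piecewise linear activation with $k$ pieces. Then $C(g)$ has an extended formulation of size*

- *(a) $O\big((n+k)\log k\,(1+B/\log(2+n/k))\big)$ for $B$-bit weights;*
- *(b) $O(n\log k+k)$ for $B$-bit weights with $B$ fixed;*
- *(c) $O((n+Rk)\log k)$ for real weights with at most $R$ distinct values.*

*Proof.* Part (c) is Theorem 1 with one set for each positive value. For the other parts, rescale the argument of $f$ so that $w$ is integral.

For (a), put $\beta=\lfloor\log(2+n/k)\rfloor$ and write the weights in base $2^\beta$. For each digit position and each nonzero digit, form the set of inputs having that digit in that position. Then
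$$Rk\le\lceil B/\beta\rceil(2k+n),\qquad\sum_r|J_r|\le\lceil B/\beta\rceil n,$$
and Theorem 1 applies.

Part (b) follows from (a) when $k\le n$. For $k>n$, apply Lemma 1 to the vector of length $W=O(n)$ that lists each $x_j$ exactly $w_j$ times. Impose $x\in D$, $z\in\Delta^k$, (1), $T_0=w\cdot x$, and
$$T_i-p_0Z_i\le\sum_p(p-p_0)^+\rho_p\qquad(0\le i\le k,\ p_0=0,\dots,W).\tag{9}$$
At a generating point of $C(g)$, the left side is $0$ or $w\cdot x-p_0$, so (9) holds. Conversely, (9) and (4) imply (2). The system therefore projects onto $C(g)$.

For a given $p_0$, choose $l$ with $h_{l-1}\le p_0\le h_l$. By (1), the term $t_i-p_0z_i$ is nonpositive for $i<l$ and nonnegative for $i>l$. The left side of (9) is thus largest at $i=l-1$ or $i=l$, and the other inequalities can be dropped. Store $T_i$, $Z_i$ and the right sides $\sum_{p>p_0}\xi_p$ as running sums. The size is then $O(n\log n+k)$. ∎

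Arbitrary real weights are covered if the input bounds may be loosened slightly.

**Corollary 1.** *For any real weights and $0<\epsilon\le1$, there is a box $D'\supseteq D$ with two properties. The range of $w\cdot x$ on $D'$ lies in $[0,(1+\epsilon)W]$. The Cayley polytope over $D'$, with the last piece of $f$ prolonged, has an extended formulation of size $O\big((n\log(2/\epsilon)+k\log(2n/\epsilon))\log k\big)$.*

*Proof.* Put $\gamma=\epsilon W/n$ and $\omega_j=\lceil w_j/\gamma\rceil$. When $w_j>0$, enlarge side $j$ to $[0,\gamma\omega_j/w_j]$. The normalized weights become $\gamma\omega$, and $\sum_j\omega_j\le n(1+1/\epsilon)$. This gives the range.

Apply Theorem 1 with one set for each binary position, so that $R=O(\log(2n/\epsilon))$. The binary expansion of $\omega_j$ has at most $\log(1+\omega_j)$ ones. By concavity, $\sum_r|J_r|\le n\log(2+1/\epsilon)$. ∎

## 5. Separation Procedure

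We now allow arbitrary real weights and keep the original box. Fix a point $(\hat x,\hat y,\hat z)$. After checking the defining constraints, we may assume that $\hat x\in D$ and $\hat z\in\Delta^k$.

### 5.1. Feasibility

Locate each $\hat x_j$ among $\hat Z_0\ge\dots\ge\hat Z_k$ by binary search. This represents the nested sets $I_i=\{j:\hat x_j>\hat Z_i\}$. Running sums then give all $w(I_i)$ and all values
$$\Phi_i:=\Phi_{\hat x}(\hat Z_i)=L_{i,I_i}(\hat x,\hat z).$$
The cost is $O(n\log k+k)$. Test (3) for the pairs $(i,I_i)$, and return a violated inequality if there is one.

**Lemma 3.** *If these tests pass, some $t$ satisfies (2) and the bounds in (1) at $(\hat x,\hat z)$.*

*Proof.* Let $T_i$ be the larger of the two left sides in (3), so $T_i\le\Phi_i$. Since $\Phi_0=w\cdot\hat x$ and $\Phi_k=0$, we have $T_0=w\cdot\hat x$ and $T_k=0$. From $i-1$ to $i$, each left side decreases by an amount in $[h_{i-1}\hat z_i,h_i\hat z_i]$. The same holds for their maximum, so $t_i=T_{i-1}-T_i$ works. ∎

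### 5.2. Optimal Cuts

It remains to compare $\hat y$ with the extreme values of $y$ allowed by (1) and (2). This is a nested resource allocation problem (see Vidal et al. 2019). We solve its dual by the threshold decomposition used for isotonic regression (Hochbaum and Queyranne 2003).

We also use the following case of Gabow and Tarjan (1985). On the set $\{0,\dots,k\}$, any online sequence of $O(k)$ deletions and queries for the first undeleted element at or after a given index takes $O(k)$ time.

**Theorem 3.** *Given the sorted order of the slopes of $f$, one can decide whether $(\hat x,\hat y,\hat z)\in C(g)$, and otherwise find a violated valid inequality, in $O(n\log k+k)$ time.*

The slopes are sorted once per activation. This cost is itself within the bound if $k\le n$ or if $f$ is a staircase.

*Proof.* Assume that the feasibility tests pass. We treat the upper bound on $y$; the lower bound follows by replacing $f$ with $-f$.

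Put $\psi_i(\lambda)=\max\{(a_i-\lambda)h_{i-1},(a_i-\lambda)h_i\}$. For $\lambda_1\le\dots\le\lambda_k$, consider
$$y\le\lambda_1w\cdot x+\sum_{i=1}^{k-1}(\lambda_{i+1}-\lambda_i)L_{i,I_i}(x,z)+\sum_{i=1}^k\big(d_i+\psi_i(\lambda_i)\big)z_i.\tag{10}$$
This is valid by Proposition 1 and the identity
$$\sum_ia_it_i=\lambda_1T_0+\sum_{i<k}(\lambda_{i+1}-\lambda_i)T_i+\sum_i(a_i-\lambda_i)t_i.$$
At $(\hat x,\hat z)$, the right side of (10) equals
$$d\cdot\hat z+\sum_i\big(\lambda_i(\Phi_{i-1}-\Phi_i)+\hat z_i\psi_i(\lambda_i)\big).\tag{11}$$
This is the Lagrangian dual function obtained by relaxing (2). By Lemma 3 and LP duality, its minimum is attained and equals the largest feasible $y$.

The hyperplanes $\lambda_i=a_i$ divide the cone $\lambda_1\le\dots\le\lambda_k$ into pointed polyhedra on which (11) is affine. Some vertex is therefore optimal. At a vertex, each maximal run of equal coordinates contains an index with $\lambda_i=a_i$. So we may restrict all $\lambda_i$ to the distinct slopes $\sigma_1<\dots<\sigma_m$.

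Encode such a vector by $\pi_r=|\{i:\lambda_i\le\sigma_r\}|$. These integers are constrained only by $0\le\pi_1\le\dots\le\pi_{m-1}\le k$. Up to a constant, (11) equals $\sum_{r<m}(\sigma_{r+1}-\sigma_r)G_r(\pi_r)$, where
$$G_r(p)=\Phi_p-\sum_{i>p}h_i\hat z_i+\sum_{i>p:\ a_i\le\sigma_r}(h_i-h_{i-1})\hat z_i.$$
Start with the array $G$ given by the first two terms, and process the pieces in order of slope. Piece $i$ adds a nonnegative number to all entries with $p<i$. This produces $G_1,\dots,G_{m-1}$ in turn.

Call $p$ *live* if $G(p)<G(p')$ for all $p'>p$. The index $k$ is always live, and the first live index minimizes $G$. An update cannot make a dead index live, so the first live index never decreases. Choosing it as $\pi_r$ minimizes every term and respects the ordering constraint.

Keep the live indices in a linked list, together with the differences of consecutive values. To process piece $i$, find the first live index $p\ge i$ and reduce the difference preceding it, if there is one. While that difference is nonpositive, delete the predecessor of $p$ and combine the adjacent differences. There are at most $k$ queries and $k$ deletions, so this takes $O(k)$ time.

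Finally, since the sets $I_i$ are nested, running sums give all coefficients of (10) in $O(n+k)$ time. ∎

### 5.3. Comparison with Staircase Decomposition

Section 5 of Anh-Nguyen and Huchette (2022) asserts that $C(g)$ is recovered by summing the outputs of the Cayley polytopes of staircase summands. Theorem 3 cannot be obtained in this way.

**Example 1.** Let $w=(1,1)$, $h=(0,1,2)$ and $f=f_1+f_2$, where $f_1(t)=\min\{t,1\}$ and $f_2(t)=2(t-1)^+$. At $x=z=(\frac12,\frac12)$, Proposition 1 allows exactly $t_2\in[\frac12,1]$ and $t_1=1-t_2$. Hence $y=t_1+2t_2-\frac12\le\frac32$ on $C(g)$. The staircase outputs $y_1=t_1+\frac12$ and $y_2=2t_2-1$ each attain $1$, at different values of $t$. The decomposition therefore admits $y=2$.

## 6. Lower Bounds

The lower bounds on size count inequalities only. They hold however many variables and equations are used.

### 6.1. Unit Weights

We use the face-counting argument of Goemans (2015). We also use the theorem of Ben-Or (1983): an algebraic computation tree deciding a subset of $\mathbb R^n$ with $M$ connected components has depth at least $c\log M-c'n$, for absolute constants $c,c'>0$.

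**Theorem 4.** *For all $n,k\ge2$, there is a neuron with $w=\mathbf 1$ and a piecewise constant activation such that every extended formulation of $C(g)$ has $\Omega(n\log k+k)$ inequalities, and every algebraic computation tree deciding membership in $C(g)$ has depth $\Omega(n\log k+k)$.*

*Proof.* Put $\kappa=\min\{n,k\}$ and $H_l=\lfloor ln/\kappa\rfloor$ for $l\in[\kappa]$. Choose breakpoints that include all $H_l$, and let $f=i$ on piece $i$. Let $\hat z$ give mass $1/\kappa$ to each piece whose right endpoint is some $H_l$. Put $\hat y=\sum_ii\hat z_i$ and $v=\frac1\kappa\sum_l\mathbf 1_{[H_l]}$, and consider
$$\Pi=\Big\{x:(x,\hat y,\hat z)\in C(g),\ \sum_jx_j=\sum_jv_j\Big\}.$$
The equation forces $t_i=h_i\hat z_i$ for all $i$. Thus $\Pi$ is the Minkowski average of the sets $\{x\in D:\sum_jx_j=H_l\}$.

Every linear function with nonincreasing coefficients is maximized over $\Pi$ at $v$. By symmetry, $\Pi$ is the convex hull of the permutations of $v$. These have equal norm, so they are all vertices, and they are the only points of $\Pi$ with that norm. The vector $v$ takes each of $\kappa$ values at least $\lfloor n/\kappa\rfloor$ times. The number $M$ of vertices therefore satisfies
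$$\log M\ge\lfloor n/\kappa\rfloor\log(\kappa!)\ge\tfrac14n\log\kappa.$$

A polyhedron with $r$ inequalities has at most $2^r$ nonempty faces, and distinct faces of a projection have distinct faces as preimages. Applying this to the section $\Pi$ gives $r\ge\log M$. Applying it to the projection $\Delta^k$ gives $r\ge k$.

Now take a membership tree of depth $H$. Adding $O(n)$ operations to test $\sum_jx_j=\sum_jv_j$ and $\|x\|^2=\|v\|^2$ gives a tree that accepts exactly $M$ points. Hence $H\ge c\log M-O(n)$. Since $C(g)$ is bounded, an accepting path must also read every coordinate, so $H=\Omega(n+k)$. Together these give $H=\Omega(n\log\kappa+k)$. ∎

### 6.2. Weights of High Precision

**Theorem 5.** *For $2\le k\le n$ and $B\ge1$, there is a neuron with $B$-bit weights and a piecewise constant activation such that every extended formulation of $C(g)$ has at least $k\min\{B,n\}/120$ inequalities.*

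*Proof.* Put $\kappa=\lfloor k/2\rfloor$, $\nu=\min\{B,\lceil n/2\rceil\}$ and $\Lambda=2^\nu-1$. Use $\nu$ *light* inputs with weights $w_j=2^{j-1}$ and $\kappa$ *heavy* inputs of weight $\Lambda$. Any remaining inputs have weight zero. Choose breakpoints that include all multiples of $\Lambda$ up to $W=(\kappa+1)\Lambda$.

Project out $y$ and add up the variables $z_i$ between consecutive multiples of $\Lambda$. This does not increase the number of inequalities, so we may work with $\kappa+1$ pieces and $h_i=i\Lambda$.

*A slack matrix.* For $\alpha\in[\kappa]$ and $I\subseteq[\nu]$, let row $(\alpha,I)$ be the first inequality in (3), with index $\alpha$ and with the set consisting of $I$ and the first $\alpha-1$ heavy inputs.

For $\beta\in[\kappa]$ and $J\subseteq[\nu]$, let column $(\beta,J)$ be the following point. It has $z=e^{\beta+1}$ and light inputs $\mathbf 1_J$. The first $\beta-1$ heavy inputs equal $1$, the next equals $1-w(J)/\Lambda$, and all others vanish. The point is feasible because $w\cdot x=h_\beta$. Substitution gives the slacks
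$$A[(\alpha,I),(\beta,J)]=\begin{cases}w(I\setminus J)&\alpha\le\beta,\\ w(J\setminus I)&\alpha>\beta.\end{cases}$$

Suppose that a formulation has $r$ inequalities. Every row of $A$ has a zero entry. By LP duality, its slack is then a nonnegative combination of the $r$ slacks of the formulation. Fixing a lift of each column writes $A$ as a sum of $r$ nonnegative matrices of rank at most one (Yannakakis 1991).

Call an entry an *edge* if $\alpha=\beta$ and $I=J\cup\{j\}$ with $j\notin J$. Its *level* is $\alpha$, its *label* is $j$, and its value is $w_j$. There are $\kappa\nu2^{\nu-1}$ edges. Fix one rank-one term $U\le A$, and define its *share* of an edge $e$ to be $U[e]/A[e]\in[0,1]$. We claim that its shares sum to less than $10\cdot2^\nu$.

*Different levels.* Suppose that edges $(I,J)$ and $(I',J')$ have positive shares and levels $\alpha<\alpha'$. Since $U$ has rank one, $U[(\alpha',I'),(\alpha,J)]>0$. Hence $J\not\subseteq I'$, which implies $I\ne I'$ and $J\ne J'$. The edges of positive share therefore meet at most $2^\nu$ rows and $2^\nu$ columns.

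*One level.* Fix $\epsilon\in(0,1]$, and consider only edges of share at least $\epsilon$. Take such an edge $(I,J)$ with label $j$. Let $j'$ and $j''$ be the largest labels of such edges in its row and its column. If both exceed $j$, then, omitting the common level,
$$\begin{aligned}\epsilon^2w_{j'}w_{j''}&\le U[I,I\setminus\{j'\}]\;U[J\cup\{j''\},J]\\&=U[I,J]\;U[J\cup\{j''\},I\setminus\{j'\}]\;\le\; w_j(w_{j'}+w_{j''}).\end{aligned}$$
It follows that
$$\min\{j',j''\}-j\le1+2\log(1/\epsilon).$$
This also holds trivially if $j'=j$ or $j''=j$.

Charge the edge to its row if $j'\le j''$, and to its column otherwise. Labels within a row or column are distinct, so each receives at most $2+2\log(1/\epsilon)$ charges. Integrating the resulting bound on the number of edges over $\epsilon$ shows that the total share is at most
$$2^{\nu+1}\int_0^1\big(2+2\log(1/\epsilon)\big)\,d\epsilon=2^{\nu+1}\Big(2+\frac2{\ln2}\Big)<10\cdot2^\nu.$$

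The shares of each edge sum to one over the $r$ terms. Hence $r\ge\kappa\nu/20\ge k\min\{B,n\}/120$. ∎

## 7. Conclusion

The size needed to describe the Cayley polytope of a neuron depends on the precision of its weights. For $2\le k\le n$, Theorems 2, 4 and 5 and the multiple choice formulation give the following worst-case sizes.

| Weights | Smallest extended formulation |
|---|---|
| $B=O(\log(2+n/k))$, including every fixed $B$ | $\Theta(n\log k)$ |
| $B\le n$, with $k=\Theta(n)$ | between $\Omega(nB)$ and $O(nB\log n)$ |
| Unrestricted | $\Theta(nk)$ |

In the same range, separation has complexity $\Theta(n\log k)$ at every precision. The exact formulation size for intermediate $B$ and $k$ remains open.

These results are asymptotic, and we have not run experiments. The constants in the folded system and in optimal sorting networks are large, so the multiple choice formulation remains smaller when there are few pieces. The simpler networks of Batcher (1968) can be used at the cost of one more logarithmic factor.
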